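\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\lrn}{\mathsf{Learn}}
\newcommand{\Put}{\operatorname{put}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Lens Laws and Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

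\begin{document}
\maketitle

\begin{abstract}
A learner, in the compositional approach to supervised learning, is a kind of
lens, and so may be asked to obey the lens laws. We determine what these laws
cost in binary classification. The two laws proposed for learners by Fong and
Johnson, GetPut and PutGet, cost at most a factor of two in the number of
mistakes. The third classical law, PutPut, changes what can be learned. We show
that, for every finite class closed under negation, the best mistake bound of a
finite-state learner obeying all three laws is the \emph{margin complexity} of
the class, up to a logarithmic factor. Thus three equations from the theory of
database views single out the classes that are linearly separable with a large
margin. A lawful learner can do substantially better only if its memory grows
linearly with its training history. For parities it must store almost as many
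bits as it has been shown.
\end{abstract}

\section{Introduction}

This paper connects the equational laws of \emph{lenses} with the geometry of
\emph{large margin} classification.

Fong and Johnson \cite{FJ19} showed that a learner, the compositional model of a
supervised learning algorithm introduced in \cite{FST19}, can be presented as a
span of lenses. The left leg is a constant complement lens, and so obeys the
three classical laws GetPut, PutGet and PutPut. The right leg does the learning,
and need obey none of them. They went on to transcribe GetPut and PutGet for the
right leg, and suggested that laws of this kind might characterise effective
learning, while noting that the demands of speed and convergence seem to pull
the other way. Such laws are attractive because a network inherits them from its
components. Diskin \cite{Dis20} has since extended that inheritance to learning
delta lenses with amendment. To our knowledge, however, no theorem has related
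the lens laws to what a learner is able to learn.

We give such a theorem, measuring a learner by the number of mistakes it can be
made to commit, from any parameter, on data labelled by a member of a class $H$.
GetPut and PutGet turn out to be almost free. With PutPut added, so that
\emph{both} legs of the span are constant complement, the answer is governed by
the margin complexity $\mc(H)$: the reciprocal of the best margin with which $H$
can be linearly separated in any feature space. Our main result is that the
least mistake bound $M$ of a finite-state learner obeying the three laws, on an
input set $A$, satisfies
\[
  \mc(H)\;\le\; M\;\le\; c\,\mc(H)\sqrt{\log|H|\,\log|A|}
\]
for an absolute constant $c$. The laws make no mention of vectors or inner
products. Nevertheless, whatever a finite lawful learner can learn with few
mistakes, the perceptron can learn with few mistakes from a fixed set of
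features. This holds however the learner is built, and in particular for
networks of lawful components of any depth. No such network can learn even a
single threshold neuron with $n$ Boolean inputs without $2^{\Omega(n)}$
mistakes.

The lower bound comes from an expansion inequality that also applies to infinite
learners, and to learners with a chosen starting point. If a lawful learner
makes at most $M$ mistakes after any history of at most $R$ examples, then those
histories lead to at least $(\mc(H)/M)^{2R}$ different states. For parities this
is asymptotically tight in the exponent. The upper bound comes from a version of
the perceptron that obeys all three laws, together with a construction that
makes it finite without breaking any of them.

\subsubsection*{Terminology and notation}

We keep the notation of \cite{FJ19} for learners, and use ``parameter'' and
``state'' interchangeably. The state includes everything that the algorithm
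remembers. A learner is \define{finite} if its parameter set $P$ is finite, as
it is for an algorithm running in a fixed amount of digital memory, and we then
say that it uses $\log|P|$ bits. We write $\log$ for the logarithm to base two
and $\ln$ for the natural logarithm.

Our bounds concern mistakes and memory. We make no claims about running time,
and the functions that a learner implements are not required to belong to the
class it is learning.

\subsubsection*{Outline}

Section~\ref{sec-Laws} sets out the laws, and Section~\ref{sec-Mistakes} the
notions that we need from learning theory. There we also deal with the
combinations of laws that are nearly free. Section~\ref{sec-Graphs} builds
lawful learners from coloured graphs and gives two examples, a tree and a
perceptron. The main theorem is proved in Section~\ref{sec-MainResult}, where
the two examples are combined. Section~\ref{sec-Discussion} shows that margins
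also govern learning from random examples, explains why the two bounds above
cannot agree up to a constant, and compares our results with related work.

\section{Lawful Learners}\label{sec-Laws}

\begin{definition}[\cite{FST19,FJ19}]
A \define{learner} $(P,I,U,r)\colon A\to B$ consists of a set $P$ of parameters,
which we take to be nonempty, an \define{implementation}
$I\colon P\times A\to B$, an \define{update} $U\colon B\times P\times A\to P$
and a \define{request} $r\colon B\times P\times A\to A$. It has \define{trivial
request} if $r(b,p,a)=a$ for all $b,p,a$.
\end{definition}

The right leg associated with a learner in \cite{FJ19} is the lens
$P\times A\to B$ whose Get is $I$ and whose Put is
\[
  \Put(b,(p,a))=\big(U(b,p,a),\,r(b,p,a)\big).
\]

\begin{definition}
A learner obeys one of the following laws if the equation holds for all
$s\in P\times A$ and $b,b'\in B$.
\begin{description}
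\item[(GetPut)] $\Put(I(s),s)=s$.
\item[(PutGet)] $I(\Put(b,s))=b$.
\item[(PutPut)] $\Put(b',\Put(b,s))=\Put(b',s)$.
\end{description}
As with lenses \cite{FG07}, it is \define{well-behaved} if it obeys the first
two, and \define{very well-behaved} if it obeys all three.
\end{definition}

The first two are the I-UR and UR-I laws of \cite{FJ19}. For a learner with
trivial request, GetPut says that a correct prediction changes nothing, and
PutGet says that the latest example is always fitted. PutPut says that if a
label is supplied and then immediately corrected, the wrong label leaves no
trace. None of the laws relates updates made at different inputs.

\begin{example}
Let $P=\rr^k$, let $A$ be the unit sphere in $\rr^k$, let $B=\rr$, and put
$I(p,a)=\ip pa$. A gradient step of size one on $\frac12(I(p,a)-b)^2$ is
$U(b,p,a)=p+(b-\ip pa)a$. It overwrites the component of $p$ along $a$ and keeps
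the rest, so with trivial request it is very well-behaved.
\end{example}

It is classical that the very well-behaved lenses are the constant complement
lenses \cite{BS81,FG07}. Indeed, fix $b_0\in B$ and let $K=I^{-1}(b_0)$. Under
the three laws, $s\mapsto(I(s),\Put(b_0,s))$ is a bijection
$P\times A\to B\times K$, with inverse given by $\Put$. In these coordinates $I$
reads the first entry and $\Put$ overwrites it. Conversely, a lens of this form
obeys the laws.

\begin{proposition}\label{prop-compose}
Finite very well-behaved learners are closed under the composition and the
monoidal product of the category $\lrn$ of learners.
\end{proposition}

\begin{proof}
Both operations multiply parameter sets, so they preserve finiteness. Consider
learners $A\to B$ and $B\to C$ with parameter sets $P$ and $Q$, and
decompositions $P\times A\cong B\times K$ and $Q\times B\cong C\times K'$. The
Put of the composite applies the second Put to $(q,I(p,a))$, and passes the
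resulting element of $B$ to the first Put. Under
\[
  Q\times P\times A\;\cong\; Q\times B\times K\;\cong\; C\times K'\times K
\]
it therefore overwrites the $C$ entry, which is the entry that the composite
implementation reads. The monoidal product acts componentwise, and has as
complement the product of the two complements.
\end{proof}

\section{Mistakes and Margins}\label{sec-Mistakes}

From now on $B=\{-1,+1\}$, and $A$ is a finite set with at least two elements.
A \define{class} is a nonempty set $H$ of functions $A\to B$ that is closed
under negation, so that it does not matter which label is called positive.

\begin{definition}
Let $h\in H$ and $p_0\in P$. Training on inputs $a_1,\dots,a_T$ labelled by $h$
produces the states $p_t=U(h(a_t),p_{t-1},a_t)$, and a \define{mistake} occurs
at time $t$ if $I(p_{t-1},a_t)\ne h(a_t)$. We write $\mis_h(p_0)$ for the
supremum of the number of mistakes over all finite input sequences. A learner
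has \define{mistake bound} $M$ on $H$ if $\mis_h(p)\le M$ for all $h\in H$ and
all $p\in P$.
\end{definition}

This is Littlestone's measure \cite{Lit88}, taken over all starting states
because a learner has no distinguished one. It asks that the learner remain able
to learn whatever it was taught before. Part~(iii) of Theorem~\ref{thm-main}
covers learners that are given a starting state. Directly from the definition,
\begin{equation}\label{eq-drop}
  I(p,a)\ne h(a)\quad\Longrightarrow\quad
  \mis_h(p)\ge 1+\mis_h\big(U(h(a),p,a)\big).
\end{equation}

\begin{remark}
The morphisms of $\lrn$ in \cite{FJ19} are learners taken up to surjections of
parameter sets that preserve $I$, $U$ and $r$. This causes no difficulty.
Identify two parameters when they give the same implementations and requests
after every sequence of examples. The quotient is a learner with the same
mistake bounds, it inherits finiteness and each of the laws, and equivalent
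learners have isomorphic quotients. So our lower bound for finite learners
applies even if the laws hold only up to equivalence.
\end{remark}

For $V\subseteq H$ put $V_{a,b}=\{h\in V\mid h(a)=b\}$. The \define{Littlestone
dimension} $\Ldim V$ is $-1$ if $V$ is empty and $0$ if $V$ is a singleton.
Otherwise it is the maximum of $1+\min_b\Ldim V_{a,b}$ over those $a$ for which
both sets $V_{a,b}$ are nonempty. Throughout the paper $d=\Ldim H$. Note that
$d\ge1$.

\begin{definition}[see \cite{LM07}]
An arrangement of $H$ with \define{margin} $\gamma>0$ consists of vectors $v_a$
($a\in A$) and $w_h$ ($h\in H$) of norm at most one in a Euclidean space, such
that
\[
  h(a)\ip{w_h}{v_a}\ge\gamma\qquad\text{for all $h\in H$ and $a\in A$.}
\]
The \define{margin complexity} $\mc(H)$ is the least possible value of
$1/\gamma$.
\end{definition}

We may work in dimension $|A|$, so the least value is attained, and we may
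rescale all the vectors to have norm one. Taking the $v_a$ orthonormal shows
that $1\le\mc(H)\le\sqrt{|A|}$. We will use the following standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f-lit} Every deterministic online algorithm can be forced to make
  $d$ mistakes on $H$, and $d\le\log|H|$ \cite{Lit88}. Also $d$ is at least the
  VC dimension, so $|H|\le(|A|+1)^d$ by Sauer's lemma \cite{Sau72}.
\item\label{f-nov} Started at zero and run on an optimal arrangement, the
  perceptron makes at most $\mc(H)^2$ mistakes \cite{Nov62}. Hence
  $d\le\mc(H)^2$.
\item\label{f-jl} $H$ has an arrangement of unit vectors with margin
  $1/(2\mc(H))$ in dimension $O(\mc(H)^2\log(|A||H|))$. This follows from the
  Johnson--Lindenstrauss lemma \cite{JL84,AV06}: project so that all inner
  products and squared norms change by at most $1/(3\mc(H))$, and normalise.
\item\label{f-cells} The points of $\rr^k$ have at most $(n+1)^k$ different
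  patterns of membership in $n$ given closed affine halfspaces.
\end{enumerate}

\begin{example}\label{eg-classes}
The \define{parities} on $A=\mathbb F_2^n$ are the functions $\pm\chi_u$, where
$\chi_u(a)=(-1)^{u\cdot a}$. Here $d\le n+1$, whereas $\mc(H)=2^{n/2}$
\cite{For02}. To see the lower bound, note that in an arrangement with margin
$\gamma$ each Fourier coefficient $2^{-n}\sum_a\chi_u(a)v_a$ has norm at least
$\gamma$, so that $2^n\gamma^2\le1$ by Parseval's identity.

The \define{linear threshold functions} on $\{0,1\}^n$ have $d=O(n^2)$, by
\ref{f-lit} and \ref{f-cells}. Their margin complexity is $2^{\Omega(n)}$
\cite{GHR92,She08}; see \cite{DF19} for the statement in this form.
\end{example}

Most combinations of laws can be met by adapting Littlestone's standard optimal
algorithm \cite{Lit88}, with the familiar device of restarting it when it runs
out of hypotheses.

\begin{proposition}\label{prop-two}
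Every class has a finite well-behaved learner with mistake bound $2d$, and a
finite learner obeying PutGet and PutPut with mistake bound $2d+1$. Both use
$O(d\log|A|)$ bits.
\end{proposition}

\begin{proof}
Both learners have trivial request. For nonempty $V\subseteq H$ let $I(V,a)$ be
the label $b$ that maximises $\Ldim V_{a,b}$, with ties going to $+1$. If
$b=I(V,a)$ put $U(b,V,a)=V$. Otherwise put $U(b,V,a)=V_{a,b}$ if this is
nonempty, and \emph{restart} with $U(b,V,a)=H_{a,b}$ if it is empty. Let $P$
consist of the sets reachable from $H$. GetPut is immediate. PutGet holds
because after a mistake the new set is nonempty and all its members take the
value $b$ at $a$.

A mistake without a restart lowers the dimension. A restart leaves it at most
$d-1$, since $H_{a,+1}$ and $H_{a,-1}$ are negatives of each other and so have
equal dimension. Thus every state is cut out of $H$ by at most $d$ examples, and
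$|P|\le(2|A|+1)^d$. When training on $h$, at most $d$ mistakes precede the first
restart. After it the state always contains $h$, so there is no second restart
and there are at most $d-1$ further mistakes. This gives $2d$ in all.

For the second learner take states $\bar p=(p,a_0,b_0)\in P\times A\times B$,
write $e(\bar p)=U(b_0,p,a_0)$, and define
\[
  I'(\bar p,a)=I(e(\bar p),a),\qquad
  U'(b,\bar p,a)=
  \begin{cases}(p,a,b)&\text{if }a=a_0,\\ (e(\bar p),a,b)&\text{otherwise.}\end{cases}
\]
PutGet is inherited, and PutPut holds because a second update at $a$ overwrites
only the last entry. After one example labelled by $h$ we have $b_0=h(a_0)$, and
from then on $e(U'(h(a),\bar p,a))=U(h(a),e(\bar p),a)$. For $a\ne a_0$ this is
the definition, and for $a=a_0$ both sides equal $e(\bar p)$. So after its first
example the second learner simulates the first.
\end{proof}

It remains to understand learners that obey GetPut and PutPut together.

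\section{Learners from Graphs}\label{sec-Graphs}

With two labels and trivial request, a constant complement for the input $a$
simply pairs off the states that predict $-1$ at $a$ with those that predict
$+1$. It is useful to draw these pairings, and to allow incomplete ones.

\begin{definition}
An \define{$A$-graph} is a nonempty directed multigraph without loops, whose
edges are coloured by elements of $A$ so that no vertex meets two edges of the
same colour. It is \define{full} if every vertex meets an edge of every colour.

A walk may cross an edge in either direction. A step across an edge of colour
$a$ \define{reads} the example $(a,+1)$ if it goes forwards, and $(a,-1)$ if it
goes backwards. A walk is \define{consistent} if some $h\in H$ agrees with all
the examples it reads. The \define{height} of the graph is the supremum of the
lengths of its consistent walks.
\end{definition}

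We use two observations repeatedly. Since $H$ is closed under negation, the
reverse of a consistent walk is consistent. Also, a consistent walk never
crosses an edge and immediately recrosses it, so in a forest it is a simple
path.

\begin{lemma}\label{lem-graph}
A full $A$-graph of height at most $M$ yields a very well-behaved learner with
trivial request and mistake bound $M$, whose parameters are the vertices.
\end{lemma}

\begin{proof}
Consider the edge of colour $a$ at $p$. Let $I(p,a)$ be $-1$ if $p$ is its tail
and $+1$ if $p$ is its head. Let $U(-1,p,a)$ be its tail and $U(+1,p,a)$ its
head. The three laws are immediate. During training the state moves exactly when
there is a mistake, and the step taken reads the current example. So the
mistakes trace out a consistent walk.
\end{proof}

\begin{lemma}\label{lem-tree}
Consider a rooted tree of depth $d+1$ whose edges are coloured by $A$, with no
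two edges of the same colour at a vertex. Its edges can be directed so that no
consistent walk joins the root to a vertex of depth $d+1$.
\end{lemma}

\begin{proof}
Started at $V=H$, the first learner of Proposition~\ref{prop-two} never restarts
on data labelled by a member of $H$, and so makes at most $d$ mistakes on such
data. Direct the edges working down from the root. At each vertex, train this
learner on the examples read along the path from the root. Then direct the edge
of colour $a$ to a child so that the downward step reads the label opposite to
the learner's prediction at $a$. A path from the root to depth $d+1$ now causes
$d+1$ mistakes. So it is not consistent, and neither is its reverse.
\end{proof}

Our first very well-behaved learner keeps a stack of past mistakes, in the
manner of Bennett's history tape for reversible computation \cite{Ben73}.

\begin{proposition}\label{prop-stack}
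Every class has a very well-behaved learner with countably many states and
mistake bound $4d$. At most $(|A|+1)^R$ states can be reached from a given one
by $R$ or fewer examples.
\end{proposition}

\begin{proof}
Call a word over $A$ \define{reduced} if no two adjacent letters are equal. The
reduced words form a tree, with an edge of colour $a$ between $y$ and $ya$, in
which every vertex meets every colour once. Cut the tree at the depths divisible
by $d+1$ and direct each piece by Lemma~\ref{lem-tree}. A descending path of
length $2d+1$ crosses some piece from top to bottom, so it is not consistent. A
simple path ascends and then descends, so the height is at most $4d$, and
Lemma~\ref{lem-graph} applies. Each example either leaves the state fixed or
moves it to one of $|A|$ neighbours.
\end{proof}

The second is a perceptron with a particular choice of step size.

\begin{example}[A very well-behaved perceptron]\label{eg-perceptron}
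Take an arrangement of $H$ by unit vectors in $\rr^k$ with margin $\gamma$. Let
$\mu$ be the standard Gaussian measure on $\rr^k$, and $\Phi$ the standard
normal distribution function. Shifting quantiles by one half, define
\[
  \theta(t)=
  \begin{cases}
    \Phi^{-1}(\Phi(t)+\frac12)&\text{if }t<0,\\
    0&\text{if }t=0,\\
    \Phi^{-1}(\Phi(t)-\frac12)&\text{if }t>0.
  \end{cases}
\]
This is an involution of $\rr$ that exchanges the two open half-lines and
preserves the normal distribution. The normal density is less than $\frac12$
everywhere, so $|\theta(t)-t|\ge1$ for $t\ne0$. Now put
\[
  \sigma_a(x)=x+\big(\theta(\ip x{v_a})-\ip x{v_a}\big)\,v_a .
\]
This applies $\theta$ to the coordinate along $v_a$ and fixes the orthogonal
coordinates, so it is an involution of $\rr^k$ preserving $\mu$.

Let $P$ be the set of points whose orbit under the group generated by the
$\sigma_a$ avoids all the hyperplanes $v_a^\perp$. The group is countable, so
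$P$ is an invariant set of measure one. Draw an edge of colour $a$ from
$x\in P$ to $\sigma_a(x)$ whenever $\ip x{v_a}<0$. This is a full $A$-graph, and
the corresponding very well-behaved learner predicts the sign of $\ip x{v_a}$.
By the bound on $|\theta(t)-t|$,
\begin{equation}\label{eq-progress}
  \ip x{v_a}<0\quad\Longrightarrow\quad
  h(a)\ip{\sigma_a(x)-x}{w_h}\ge\gamma\quad\text{for all }h\in H.
\end{equation}
In other words, each mistake made while training on $h$ increases $\ip x{w_h}$
by at least $\gamma$.
\end{example}

Neither learner is finite. Cutting the tree off at some depth leaves a large
proportion of its vertices with edges missing. Cutting off the Gaussian tails of
the perceptron affects only a tiny proportion, and we will use trees to repair
the damage.

\section{The Main Result}\label{sec-MainResult}

Our constructions all have trivial request, but a lower bound must allow any
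request, since a composite of learners will generally have a nontrivial one. We
begin by showing that a learner which obeys GetPut and PutPut, and which does
learn, has very little freedom here. Write $a\sim a'$ if $h(a)=h(a')$ for all
$h\in H$, and for $s\in P\times A$ write
\[
  \tau(s)=\Put(-I(s),s)
\]
for the response to a mistake.

\begin{lemma}\label{lem-undo}
Suppose that a learner obeys GetPut and PutPut, and that $\mis_h(p)$ is finite
for every $h\in H$. Let $s=(p,a)$ and $s'=(p',a')=\tau(s)$. Then
\[
  I(s')=-I(s),\qquad \tau(s')=s,\qquad a'\sim a.
\]
\end{lemma}

\begin{proof}
The two laws give the equation known as undoability (see \cite{Nak19}),
\begin{equation}\label{eq-undo}
  \Put(I(s),s')=\Put(I(s),s)=s.
\end{equation}
If $I(s')=I(s)$ then the left side is $s'$ by GetPut, so $s'=s$. Choose $h\in H$
with $h(a)=-I(s)$. Starting from $p$, every input of the sequence $a,a,a,\dots$
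then causes a mistake, which is impossible. Hence $I(s')=-I(s)$, and
\eqref{eq-undo} now says that $\tau(s')=s$.

Suppose that $h(a)\ne h(a')$ for some $h\in H$. Negating $h$ if necessary, we
have $h(a)=-I(s)$, and therefore $h(a')=I(s)=-I(s')$. On the inputs
$a,a',a,a',\dots$ the learner alternates between $p$ and $p'$ and is wrong every
time. This is again impossible, so $a'\sim a$.
\end{proof}

For $p_0\in P$ let $P_R(p_0)$ be the set of states reachable from $p_0$ by at
most $R$ examples, with arbitrary labels.

\begin{theorem}\label{thm-main}
There is an absolute constant $c$ such that the following hold for every class
$H$.
\begin{enumerate}[label=(\roman*)]
\item If a finite learner obeys GetPut and PutPut and has mistake bound $M$ on
  $H$, then
  \[ M\ge\mc(H). \]
\item There is a finite very well-behaved learner with mistake bound
  \[ c\,\mc(H)\sqrt{d\log|A|} \]
  on $H$, which uses at most $c\,\mc(H)^2\log^2(|A||H|)$ bits.
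\item If a learner, finite or not, obeys GetPut and PutPut, and
  $\mis_h(p)\le M$ for all $h\in H$ and $p\in P_R(p_0)$, then
  \[ |P_R(p_0)|\ge\left(\frac{\mc(H)}{M}\right)^{2R}. \]
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first gives both lower bounds. Its idea is
to regard the states of a learner as the coordinates of a feature space. An
input is represented by the predictions that the states make for it, and a
target by the numbers of mistakes that the states can still make on it.

\begin{lemma}\label{lem-expansion}
Suppose that a learner obeys GetPut and PutPut. Let $S\subseteq P$ be finite and
nonempty, and let $S^+=\{U(b,p,a)\mid b\in B,\ p\in S,\ a\in A\}$. If
$\mis_h(p)\le M$ for all $h\in H$ and $p\in S^+$, then
\[
  |S^+|\ge\left(\frac{\mc(H)}{M}\right)^2|S|.
\]
\end{lemma}

\begin{proof}
The set $S^+$ is finite, and contains $S$ by GetPut. Also $M\ge1$, since any
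prediction is wrong for some $h\in H$. We construct an arrangement of $H$ in
$\rr^{S^+}$.

For an equivalence class $\alpha$ of $\sim$, put
\[
  E_\alpha=(S\times\alpha)\cup\tau(S\times\alpha),\qquad
  e_\alpha=|E_\alpha|/|\alpha|\ge|S|.
\]
By Lemma~\ref{lem-undo}, $E_\alpha$ is a subset of $S^+\times\alpha$, and $\tau$
partitions it into pairs on which $I$ takes opposite values. Define vectors
$u_\alpha,f_h\in\rr^{S^+}$ by
\[
  u_\alpha(p)=\frac1{|\alpha|}\sum_{a\,:\,(p,a)\in E_\alpha}I(p,a),
  \qquad
  f_h(p)=1-\frac{2\mis_h(p)}{M}.
\]
All their entries lie in $[-1,1]$. Hence $\|f_h\|^2\le|S^+|$ and
$\|u_\alpha\|^2\le\sum_p|u_\alpha(p)|\le e_\alpha$.

Let $b$ be the value of $h$ on $\alpha$. Write each pair in $E_\alpha$ as
$\{(p,a),(p',a')\}$ with $I(p,a)=-b$ and $I(p',a')=b$. Since
$(p',a')=\tau(p,a)$ we have $p'=U(h(a),p,a)$, so \eqref{eq-drop} gives
$f_h(p')-f_h(p)\ge2/M$. Summing over the $|E_\alpha|/2$ pairs,
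\[
  b\,\ip{f_h}{u_\alpha}
  =\frac1{|\alpha|}\sum_{\text{pairs}}\big(f_h(p')-f_h(p)\big)
  \ge\frac{e_\alpha}{M}.
\]
Set $w_h=f_h/\sqrt{|S^+|}$, and $v_a=u_\alpha/\sqrt{e_\alpha}$ for
$a\in\alpha$. These vectors have norm at most one, and
\[
  h(a)\ip{w_h}{v_a}\ge\frac1M\sqrt{\frac{e_\alpha}{|S^+|}}
  \ge\frac1M\sqrt{\frac{|S|}{|S^+|}}.
\]
The last quantity is therefore at most $1/\mc(H)$.
\end{proof}

For the upper bound, say that a finite $A$-graph $X$ has \define{defect} at most
$\varepsilon$ if, for each colour, at most $\varepsilon|X|$ of its $|X|$
vertices lack an edge of that colour. The second lemma extracts a finite graph
of small defect from the perceptron.

\begin{lemma}\label{lem-rounding}
Suppose that $H$ has an arrangement of unit vectors in $\rr^k$ with margin
$\gamma$. Let $0<\varepsilon<1$, and put
\[
  \rho=\sqrt{2\ln(8|H|/\varepsilon)},\qquad L=2\rho/\gamma+1.
\]
Then there is a finite $A$-graph $X$ of height at most $L$ and defect at most
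$\varepsilon$, with $|X|\le5(|H|L+1)^{2k}/\varepsilon$.
\end{lemma}

\begin{proof}
We use the notation of Example~\ref{eg-perceptron}. Let $W$ be the set of
$x\in P$ with $|\ip x{w_h}|\le\rho$ for all $h$. The Gaussian tail bound gives
\[
  \mu(W)\ge1-2|H|e^{-\rho^2/2}=1-\varepsilon/4.
\]
Define the \emph{type} of $x\in W$ to be the integer vector
$\big(\lfloor\ip x{w_h}/\gamma\rfloor\big)_{h\in H}$. Let $Z$ be the set of
types that occur, and $W_z$ the set of points of type $z$. The type of $x$ is
determined by which of the inequalities $\ip x{w_h}\ge i\gamma$ hold, for
$h\in H$ and integers $|i|\le\rho/\gamma$. So $|Z|\le(|H|L+1)^k$ by
\ref{f-cells}.

For $a\in A$ and $z,z'\in Z$ put
\[
  \nu_a(z,z')=\mu\{x\in W_z\mid \ip x{v_a}<0,\ \sigma_a(x)\in W_{z'}\}.
\]
As $\sigma_a$ is a measure-preserving involution that exchanges the two sides of
$v_a^\perp$,
\begin{equation}\label{eq-capacity}
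  \sum_{z'}\big(\nu_a(z,z')+\nu_a(z',z)\big)=\mu(W_z\cap\sigma_aW)\le\mu(W_z).
\end{equation}
Summing the equality over $z$ gives
$2\sum_{z,z'}\nu_a(z,z')=\mu(W\cap\sigma_aW)\ge1-\varepsilon/2$. Moreover, by
\eqref{eq-progress},
\begin{equation}\label{eq-types}
  \nu_a(z,z')>0\quad\Longrightarrow\quad h(a)(z'_h-z_h)\ge1
  \quad\text{for all }h\in H.
\end{equation}
In particular $\nu_a(z,z)=0$.

Let $N=\lceil4|Z|^2/\varepsilon\rceil$. Give $X$ exactly
$\lfloor N\mu(W_z)\rfloor$ vertices of each type $z$, so that
$|X|\le N\le5|Z|^2/\varepsilon$. For each $a,z,z'$ draw
$\lfloor N\nu_a(z,z')\rfloor$ edges of colour $a$ from vertices of type $z$ to
vertices of type $z'$. By \eqref{eq-capacity} there are enough vertices of each
type to keep the edges of each colour disjoint. The number of vertices that meet
colour $a$ is at least
\[
  N(1-\varepsilon/2)-2|Z|^2\ge(1-\varepsilon)N.
\]
So $X$ is nonempty and has defect at most $\varepsilon$.

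Along a walk consistent with $h$, the coordinate $z_h$ of the type increases by
at least one at every step, by \eqref{eq-types}. It stays between
$\lfloor-\rho/\gamma\rfloor$ and $\lfloor\rho/\gamma\rfloor$, so the walk has
length at most $L$.
\end{proof}

The remaining difficulty is to supply the missing edges. They cannot be added
arbitrarily, since a single new edge may close a consistent cycle and make the
height infinite. The third lemma attaches each of them to the root of a tree
that no consistent walk can cross. The leaves of these trees have many missing
edges of their own, but these are nearly all supplied by further copies of $X$,
and there are enough roots to absorb the rest.

\begin{lemma}\label{lem-completion}
Let $X$ be a finite $A$-graph of height at most $L$ and defect at most
$|A|^{-(d+2)}$. Then there is a full $A$-graph of height at most $L+4d+4$ with
at most $2|A|^{d+2}|X|$ vertices.
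\end{lemma}

\begin{proof}
Replace $X$ by two disjoint copies of itself. The height and defect are
unchanged, and now both $|X|$ and the number of vertices lacking any given
colour are even.

Let $F$ be the forest of reduced words of lengths $1$ to $d+2$, with an edge of
colour $a$ between $y$ and $ya$. Its \emph{roots} are the words of length one
and its \emph{leaves} are the words of length $d+2$. The root $a$ lacks only the
colour $a$, a leaf meets only the colour of its last letter, and every other
vertex meets all colours. Direct each tree of $F$ by Lemma~\ref{lem-tree}, so
that no consistent walk joins a root to a leaf. By the binomial theorem,
\[
  |F|=|A|\sum_{j=0}^{d+1}(|A|-1)^j\le|A|^{d+2}.
\]

The new graph has vertex set $X\times F$. We first give it two kinds of edge,
with their colours and directions copied from $F$ and $X$.
\begin{itemize}
\item \emph{Tree edges.} For each vertex $x$ of $X$, place a copy of $F$ on
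  $\{x\}\times F$.
\item \emph{Base edges.} For each leaf $y$, place on $X\times\{y\}$ a copy of
  every edge of $X$ whose colour is not the last letter of $y$.
\end{itemize}
Two kinds of vertex still lack the colour $a$. The \emph{sockets} for $a$ are
the vertices $(x,a)$, and there are $|X|$ of them. The \emph{holes} for $a$ are
the vertices $(x,y)$ in which $y$ is a leaf not ending in $a$ and $x$ lacks $a$
in $X$. The number of holes for $a$ is even, and is at most
$|F|\,|A|^{-(d+2)}|X|\le|X|$. So we can join each hole for $a$ to its own socket
for $a$, and pair off the unused sockets for $a$ among themselves. Colour these
new edges $a$, direct them arbitrarily, and call them \emph{links}.

Doing this for every $a$ produces a full $A$-graph of the stated size. Each end
of a link is a hole or a socket, at least one end is a socket, and each socket
meets exactly one link.

Now take a consistent walk. Its steps across links divide it into \emph{runs},
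possibly of length zero, made of tree edges and base edges. Tree edges change
only the $F$ coordinate, and base edges only the $X$ coordinate. So the base
steps of a run form a consistent walk in $X$, and its tree steps form a
consistent walk in $F$. The latter is a simple path in a tree of depth $d+1$.
Hence
\begin{equation}\label{eq-run}
  \text{every run has length at most }L+2d+2.
\end{equation}

Call a run \emph{short} if one of its ends is a socket. Reversing the walk if
necessary, suppose that such a run starts at a socket. Its path in $F$ descends
from a root and cannot reach a leaf. It therefore uses no base edges and has
length at most $d$. If its length is positive, its other end lies over neither a
root nor a leaf, and so meets no link. If its length is zero, it cannot be both
preceded and followed by a link, since the walk would then cross and immediately
recross the only link at that socket. In either case, a short run must be the
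first or the last run of the walk.

Every link crossed by the walk is next to a short run. So the walk crosses at
most two links. If it crosses two, then the middle run is not short, and so both
outer runs are short. If it crosses one, then at least one of its two runs is
short. In all cases at most one run is not short, and by \eqref{eq-run} the
total length is at most
\[
  (L+2d+2)+2d+2=L+4d+4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For (i), apply Lemma~\ref{lem-expansion} with $S=S^+=P$. For (iii), apply it to
$S=P_j(p_0)$ for $j=0,\dots,R-1$, noting that $S^+=P_{j+1}(p_0)$, and multiply
the resulting inequalities.

For (ii), take the arrangement given by \ref{f-jl}, with $\gamma=1/(2\mc(H))$
and $k=O(\mc(H)^2\log(|A||H|))$. Apply Lemma~\ref{lem-rounding} with
$\varepsilon=|A|^{-(d+2)}$. By \ref{f-lit} we have $\rho^2=O(d\log|A|)$, so
\[
  L=O\big(\mc(H)\sqrt{d\log|A|}\big).
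\]
Lemmas~\ref{lem-completion} and~\ref{lem-graph} now give a finite very
well-behaved learner with mistake bound $L+4d+4$. This has the required order,
because $d\le\mc(H)\sqrt d$ by \ref{f-nov}. The number of bits used is
\[
  O\big(k\log(|H|L+1)+d\log|A|\big).
\]
Since $d\le\mc(H)^2\le|A|$, we have $\log L=O(\log|A|)$, and the number of bits
is $O(\mc(H)^2\log^2(|A||H|))$.
\end{proof}

Together with \ref{f-lit} and Propositions~\ref{prop-two}
and~\ref{prop-stack}, the theorem accounts for every combination of the three
laws.

\begin{center}
\begin{tabular}{l|c|c|c}
\textbf{Laws required} & \textbf{States} & \multicolumn{2}{c}{\textbf{Best mistake bound}}\\
 & & at least & at most\\\hline
Any set omitting GetPut or PutPut & finite or not & $d$ & $2d+1$\\
Any set containing both & unrestricted & $d$ & $4d$\\
Any set containing both & finite & $\mc(H)$ & $c\,\mc(H)\sqrt{d\log|A|}$
\end{tabular}
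\end{center}

Since $d\le\log|H|$, we obtain the following characterisation.

\begin{corollary}
Let $H_n$ be classes on sets $A_n$, with $\log|H_n|$ and $\log|A_n|$ bounded by
a polynomial in $n$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The $H_n$ have finite very well-behaved learners with polynomial mistake
  bounds.
\item They have such learners using polynomially many bits.
\item Their margin complexities are bounded by a polynomial.
\end{enumerate}
\end{corollary}

\begin{example}
Threshold functions on $\{0,1\}^n$ have a finite well-behaved learner with
mistake bound $O(n^2)$. On the other hand, take any learner assembled from
finite very well-behaved learners by composition and monoidal product, with any
number of components and any intermediate sets. By
Proposition~\ref{prop-compose}, Example~\ref{eg-classes} and
Theorem~\ref{thm-main}(i), its mistake bound on this class is at least
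$2^{\Omega(n)}$.
\end{example}

\begin{example}
For parities, the best mistake bound of a finite very well-behaved learner lies
between $2^{n/2}$ and $O(n2^{n/2})$. Suppose instead that we choose the starting
state, and ask for at most $M$ mistakes after any history of at most $R$
examples. By Theorem~\ref{thm-main}(iii),
\[
  \log|P_R(p_0)|\ge R\,(n-2\log M).
\]
Proposition~\ref{prop-stack} achieves $M=4(n+1)$ with
$\log|P_R(p_0)|\le R\log(2^n+1)$. So for any polynomial $M\ge4(n+1)$ the optimal
rate of storage is $(1+o(1))\,n$ bits for each $n$-bit example.
\end{example}

\section{Discussion}\label{sec-Discussion}

We consider in turn the role of the order of the examples, the gap between our
two bounds, and the relationship with other restricted forms of learning.

\subsection{Random examples}

A mistake bound allows the examples to arrive in the worst possible order. The
link with margins persists when they are drawn independently, and it then
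extends to continuous parameter spaces.

Consider a very well-behaved learner with trivial request. Each map
$\sigma_a(p)=U(-I(p,a),p,a)$ is an involution that reverses the prediction at
$a$. Call a probability measure $\mu$ on $P$ an \define{invariant prior} if the
functions $I(-,a)$ and $\sigma_a$ are measurable and each $\sigma_a$ preserves
$\mu$. The uniform measure on a finite $P$ is always one, and so is the Gaussian
measure of Example~\ref{eg-perceptron}.

\begin{theorem}\label{thm-random}
Let $H$ be a class.
\begin{enumerate}[label=(\roman*)]
\item Start any very well-behaved learner with trivial request from an invariant
  prior. There are $h\in H$ and a distribution $D$ on $A$ such that, for every
  $t$, after training on $t$ independent inputs from $D$ labelled by $h$, the
  probability of a mistake on the next one is at least
  \[ \frac12-\frac{t}{2\mc(H)}. \]
\item Start the perceptron of Example~\ref{eg-perceptron}, built from an optimal
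  arrangement, from its Gaussian prior. For every $h\in H$ and every fixed
  sequence of $T\ge2$ inputs, the expected number of mistakes is at most
  $16\mc(H)^2\ln T+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The functions $v_a=I(-,a)$ are unit vectors in $L^2(\mu)$, and have mean
zero by invariance. For each $h$ let $g_h$ be the point of least norm in the
convex hull of $\{h(a)v_a\mid a\in A\}$. Then
$h(a)\ip{g_h}{v_a}\ge\|g_h\|_2^2$ for all $a$. If every $g_h$ had norm greater
than $1/\mc(H)$, normalising them would give an arrangement with too large a
margin. So there are $h$ and $D$ for which $g=\sum_aD(a)h(a)v_a$ satisfies
$\|g\|_1\le\|g\|_2\le1/\mc(H)$.

If the state has density $f$ with respect to $\mu$, then after training on
$(a,b)$ it has density $(f+f\circ\sigma_a)(1+bv_a)/2$. Let $Q$ be the average of
these linear operators over $a$ drawn from $D$, with $b=h(a)$. It does not
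increase $L^1$ norms, and $Q1=1+g$. Hence
\[
  \|Q^t1-1\|_1\le\sum_{j=0}^{t-1}\|Q^jg\|_1\le t/\mc(H).
\]
The probability of a mistake on the next input is
$\frac12-\frac12\int g\,Q^t1\,d\mu$. Since $\int g\,d\mu=0$ and $|g|\le1$, the
integral is at most $\|Q^t1-1\|_1$.

(ii) Put $\gamma=1/\mc(H)$ and $j=\lceil16\gamma^{-2}\ln T\rceil$. Suppose that
there are at least $j$ mistakes from the initial state $x$, and let $\sigma$ be
the composite of the involutions applied at the first $j$ of them. By
\eqref{eq-progress}, either $\ip x{w_h}\le-j\gamma/2$ or
$\ip{\sigma(x)}{w_h}\ge j\gamma/2$. There are at most $T^j$ possible sets of $j$
times. For each fixed set, the corresponding composite preserves $\mu$, so this
event has probability at most $2e^{-j^2\gamma^2/8}\le2T^{-2j}$. Thus $j$ or more
mistakes occur with probability at most $2T^{-j}\le2/T$, and the expected number
of mistakes is at most $(j-1)+2$.
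\end{proof}

For learners of this kind, then, the optimal number of random examples needed to
bring the expected proportion of mistakes down to $\frac14$, for every target
and every distribution, lies between $\mc(H)$ and $O(\mc(H)^2\log(2\mc(H)))$.
Neither bound involves $|A|$ or $|H|$.

\subsection{The logarithmic factor}

In Theorem~\ref{thm-main}(ii), by contrast, some dependence on size is
unavoidable.

\begin{proposition}\label{prop-loglog}
Suppose that $H$ separates the points of $A$. If a finite very well-behaved
learner has integer mistake bound $M$ on $H$, then $|H|<3^{2^M}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-undo} the request is trivial, so the involutions $\sigma_a$
above are defined. Let $\mu$ be uniform on $P$, let
$S_h^j=\{p\mid\mis_h(p)\le j\}$, and let $q_j$ be the average of $\mu(S_h^j)$
over $h\in H$. Then $q_M=1$. A state in $S_h^0$ implements $h$, so these sets
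are disjoint and $q_0\le1/|H|$.

Let $j\ge1$ and $h\ne h'$, and fix $a$ with $h(a)\ne h'(a)$. Every state is
wrong at $a$ for one of $h$ and $h'$. So by \eqref{eq-drop}, $\sigma_a$ maps
$S_h^j\cap S_{h'}^j$ injectively into $S_h^{j-1}\cup S_{h'}^{j-1}$. By the
Cauchy--Schwarz inequality,
\[
  q_j^2\le\frac1{|H|^2}\sum_{h,h'}\mu(S_h^j\cap S_{h'}^j)
  \le2q_{j-1}+\frac1{|H|}.
\]
The numbers $u_j=\frac13\max(q_j,1/|H|)$ therefore satisfy $u_j^2\le u_{j-1}$.
As $u_M=\frac13$, we conclude that $3^{-2^M}\le u_0=1/(3|H|)$.
\end{proof}

For example, let $H$ consist of the functions that are positive at exactly one
input, together with their negatives. With $e_a$ the standard basis of $\rr^A$,
the vectors $(\sqrt2e_a,1)/\sqrt3$ and $\pm(\sqrt2e_a,-1)/\sqrt3$ show that
$\mc(H)\le3$. Yet a finite very well-behaved learner needs
$\Omega(\log\log|A|)$ mistakes. We do not know the optimal size-dependent factor
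in Theorem~\ref{thm-main}(ii). We have also not treated more than two labels.

\subsection{Links with other restrictions on learning}

Margin complexity is known to characterise two quite different models: weak
distribution-independent learning by correlational statistical queries, which
arises in the study of evolvability \cite{Fel08}, and locally private learning
whose label-dependent queries are non-adaptive \cite{DF19}. Those results limit
the algorithm's access to the data. Our learners see every example in full, and
are limited by equations between their updates. The passage from small margins
to a distribution with small correlations, used in Theorem~\ref{thm-random}(i),
is a standard duality argument that also underlies that work.

Undoability is a weak form of machine unlearning. Cherapanamjeri \emph{et al.}\
\cite{CG25} bound the memory needed for unlearning from below in terms of the
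eluder dimension. In their setting an arbitrary subset of the data may be
deleted, and the answer to a realisability test must then agree with retraining.
Here only the latest update need be undone. The lower bound arises because
undoing must restore the entire state, including its ability to undo the update
before.

The closest analogue in spirit is the theorem of Li, Nguyen and Woodruff
\cite{LNW14} that streaming algorithms which handle arbitrary insertions and
deletions can be replaced by linear sketches. There too, cancellation and
bounded memory force a linear method. Their setting is commutative, in that the
correct answer depends only on the net count of each item. Updates at different
inputs of a lawful learner need not commute, and the linear structure in
Lemma~\ref{lem-expansion} is found instead in the space of functions on its
states.

\section{Conclusion}

We have determined, up to a logarithmic factor, the cost of every combination of
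the three classical lens laws for binary classification. The laws proposed by
Fong and Johnson are compatible with learning any finite class almost optimally.
Asking that the right leg of a learner be constant complement, like its left
leg, leaves two possibilities. The learner may let its memory grow with its
history, in which case it can again learn almost optimally. Or its memory may be
fixed, in which case the classes that it can learn with few mistakes are exactly
those with a large margin.

\end{document}
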